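\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\rd}{{\rm d}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\sY}{{\mathsf Y}}
\newcommand{\sZ}{{\mathsf Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccosh}{arccosh}

\title{The Optimal Continuity Constant of Generalized Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized entropy $H(P)$ is the smallest expected loss attainable under a distribution $P$. Xu proved that $H(P)-H(Q)\le\sqrt{2\sigma^2D(P\|Q)}$ when the loss of the optimal action is $\sigma^2$-subgaussian. We determine, for a general loss function, the smallest constant that can replace $\sigma^2$ uniformly in $P$ and $Q$. It is the maximal \emph{variance} of the loss of an optimal action, so no exponential moment is needed. The same constant is optimal for the normalized R\'enyi divergences of orders $1/2$ to $1$ and the power divergences of orders $1$ to $2$, and this range of orders cannot be enlarged. We also characterize H\"older continuity in total variation. The results give the optimal continuity constants of conditional Shannon entropy in KL divergence and angular distance, an asymptotically optimal constant for quantum conditional entropy, and excess risk bounds for learning with unbounded losses.
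\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Generalized entropy and varentropy}
Consider an outcome space $\sZ$, an action space $\sA$, and a loss function $\ell:\sZ\times\sA\to(-\infty,\infty]$, measurable in the outcome. The \emph{generalized entropy} \cite{GD} of a distribution $P$ is
\begin{align}\label{eq:H}
H(P)=\inf_{a\in\sA}\E_P[\ell(Z,a)].
\end{align}
Fix an optimal action $a_P$ for each $P$ in a family $\cP$, by default the family of all distributions, and write $\ell_P=\ell(\cdot,a_P)$. The \emph{generalized varentropy} and its maximal value are
\begin{align}
V(P)=\Var_P[\ell_P(Z)],\qquad V_*=\sup_{P\in\cP}V(P).
\end{align}
For example, with natural logarithms throughout:
\begin{itemize}
\item A loss with values in an interval of length $B$ has $V_*\le B^2/4$.
\item For the log loss on $d$ symbols, $H$ is the Shannon entropy. The loss is unbounded, but $\frac14\log^2(d-1)\le V_*<\frac14\log^2(d-1)+1$ \cite{RW}.
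\item If $Z=(X,Y)$ and the actions are decision rules based on $X$, then $H$ is the generalized conditional entropy of $Y$ given $X$, also called the Bayes risk.
\end{itemize}

\subsection{Continuity in distribution}
Xu \cite[Theorems 1--3]{Xu} bounded $H(P)-H(Q)$ by the total variation distance when $\ell_Q$ is bounded, by the KL divergence when $\ell_Q$ has exponential moments, and by the $\chi^2$ divergence when $\ell_Q$ has finite variance. In particular, if $\ell_Q(Z)$ is $\sigma_Q^2$-subgaussian under $Q$, then
\begin{align}\label{eq:Xu}
H(P)-H(Q)\le\sqrt{2\sigma_Q^2D(P\|Q)}.
\end{align}
These conditions are only sufficient. Already for the entropy of one bit, $\sigma_Q^2$ is unbounded in $Q$.

Our main result, Theorem~\ref{th:main}, identifies the best uniform constant. For the KL divergence it states that
\begin{align}\label{eq:intro}
\sup_{H(P)>H(Q)}\frac{(H(P)-H(Q))^2}{2D(P\|Q)}=V_*,
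\end{align}
whether or not $V_*$ is finite. The identity holds on a whole scale of divergences, from the R\'enyi divergence of order $1/2$ to the $\chi^2$ divergence, and can fail beyond either end.

The method is to move from $Q$ to $P$ along a path and reoptimize the action at each point. The line segment handles total variation (Section~\ref{sec:TV}) and the orders from $1$ to $2$ (Section~\ref{sec:KL}). For orders $\alpha<1$ we use a curved path, and deduce the bound of order $\alpha$ from the bound of order $3\alpha-1$ (Section~\ref{sec:main}). Section~\ref{sec:rev} treats the opposite sign of the entropy difference.

\subsection{Applications to statistical learning theory}
Sections~\ref{sec:freq} to \ref{sec:shift} revisit the three settings studied in \cite{Xu}: frequentist learning, Bayesian learning, and decision making under distribution shift. In each of them, finiteness of $V_*$ takes the place of a boundedness or subgaussianity assumption. Section~\ref{sec:shift} also computes the optimal constant for conditional entropies, and Section~\ref{sec:ext} extends \eqref{eq:intro} to density matrices.

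\subsection{Novelty}
The closest earlier result is due to Reeb and Wolf \cite{RW}. They found the exact tradeoff between relative entropy and the difference of Shannon or von Neumann entropies, which contains \eqref{eq:intro} for the unconditional log loss. Their proof reduces to explicit extremal states and is specific to that entropy. For a single action with a two-valued loss, our inequalities become Pinsker's inequality and Gilardoni's extensions of it \cite{Gil}.

For conditional entropy, the sharp bound in total variation is due to Alhejji and Smith \cite{AS}, and its quantum version to Berta et al.\ \cite{BCKLZ}. Lipschitz bounds in angular distance were obtained by Liu et al.\ \cite{LKAT} and by Tan and Tan \cite{TT}. We use their great-circle argument at the endpoint $\alpha=1/2$. The representation of KL divergence as an integral along a segment is also known \cite{MTBMS,NS}, and Nishiyama and Sason \cite{NS} combined it with the Cauchy--Schwarz inequality to compare the means of a fixed function.

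To our knowledge, the identity \eqref{eq:intro} for general losses, its exact range of orders, and the resulting optimal constants for conditional entropy are new.

\section{Bounds on entropy difference}
Call $P$ and $Q$ \emph{comparable} if $\rd P/\rd Q$ exists, is bounded, and is bounded away from zero. We make three standing assumptions.
\begin{itemize}
\item[(A1)] $\cP$ is convex and contains every distribution comparable to one of its members.
\item[(A2)] For $P\in\cP$, the negative part of each $\ell(\cdot,a)$ is $P$-integrable, and the infimum in \eqref{eq:H} is finite and attained.
\item[(A3)] $H$ is continuous on each closed line segment in $\cP$.
\end{itemize}
Assumption (A3) is automatic when all expected losses are finite. On a segment, $H$ is then upper semicontinuous as an infimum of affine functions, and lower semicontinuous by concavity. It also holds for the log loss on a finite alphabet. A bound containing an infinite factor is regarded as vacuous.

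For $P\ne Q$ in $\cP$, with densities $p,q$ relative to $\mu=P+Q$, put $R_t=(1-t)Q+tP$. For $0<t<1$ define
\begin{align}
g(t)=\E_P[\ell_{R_t}]-\E_Q[\ell_{R_t}],\qquad I(t)=\int\frac{(p-q)^2}{(1-t)q+tp}\,\rd\mu .
\end{align}

\begin{lemma}\label{lm:slope}
The function $g$ is finite, nonincreasing and integrable, and
\begin{align}
H(P)-H(Q)=\int_0^1g(t)\,\rd t,\qquad g(t)^2\le V(R_t)I(t).
\end{align}
\end{lemma}
\begin{proof}
Since $P\le R_t/t$ and $Q\le R_t/(1-t)$, the function $\ell_{R_t}$ is integrable under both. With $h(t)=H(R_t)$, we have
\begin{align}\label{eq:super}
h(u)\le \E_{R_u}[\ell_{R_t}]=h(t)+(u-t)g(t),\qquad 0\le u\le1.
\end{align}
So $g(t)$ is a supergradient of the continuous concave function $h$, which gives monotonicity, integrability and the integral formula. The last claim is the Cauchy--Schwarz inequality applied to $g(t)=\int(\ell_{R_t}-h(t))(p-q)\,\rd\mu$.
\end{proof}

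\subsection{Bounds via total variation distance}\label{sec:TV}
Define, with all distributions ranging over $\cP$,
\begin{align}
\omega(\varepsilon)=\sup_{d_{\rm TV}(P,Q)\le\varepsilon}|H(P)-H(Q)|,\qquad
m(\varepsilon)=\sup_{d_{\rm TV}(R,R')\le\varepsilon}\big(\E_R[\ell_R]-\E_{R'}[\ell_R]\big).
\end{align}
In $m$ the action is held fixed, so it can be estimated from the tail of $\ell_R$ under $R$.

\begin{theorem}\label{th:TV}
For $0<\varepsilon\le1$,
\begin{align}
m(\varepsilon)\le\omega(\varepsilon)\le\int_0^\varepsilon\frac{m(u)}{u}\,\rd u .
\end{align}
Hence $H$ is H\"older continuous of order $\gamma\in(0,1]$ in total variation if and only if $\sup_{0<u\le1}m(u)/u^\gamma<\infty$.
\end{theorem}
\begin{proof}
The lower bound follows from $H(R')\le\E_{R'}[\ell_R]$. If $d_{\rm TV}(P,Q)\le\varepsilon$, then $d_{\rm TV}(R_t,Q)\le t\varepsilon$, and so $tg(t)=\E_{R_t}[\ell_{R_t}]-\E_Q[\ell_{R_t}]\le m(t\varepsilon)$. Now apply Lemma~\ref{lm:slope}.
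\end{proof}

For example, suppose each $\ell_R$ has a lower bound $c_R$ with $\|\ell_R-c_R\|_{L^k(R)}\le M$, where $1<k\le\infty$. If $d_{\rm TV}(R,R')\le u$, the density of $(R-R')_+$ relative to $R$ lies in $[0,1]$ and has mean at most $u$. H\"older's inequality gives $m(u)\le Mu^{1-1/k}$, and therefore
\begin{align}
|H(P)-H(Q)|\le\frac{M}{1-1/k}\,d_{\rm TV}(P,Q)^{1-1/k}.
\end{align}
The case $k=\infty$ is the uniform form of \cite[Theorem 1]{Xu}.

\subsection{Bounds via KL and power divergences}\label{sec:KL}
Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\rd\mu$ be the R\'enyi divergence, with $D_1=D$. We use the normalization
\begin{align}
K_\alpha(P\|Q)=\begin{cases}
D_\alpha(P\|Q)/\alpha,&0<\alpha\le1,\\[3pt]
\dfrac{\int p^\alpha q^{1-\alpha}\rd\mu-1}{\alpha(\alpha-1)},&\alpha>1.
\end{cases}
\end{align}
Thus $K_1=D$ and $K_2=\chi^2/2$. For $1\le\alpha<2$, let $w_\alpha$ be the probability density on $(0,1)$ proportional to $t^{1-\alpha}(1-t)^\alpha$. In particular $w_1(t)=2(1-t)$. The next bound involves the varentropy only between $Q$ and $P$.

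\begin{theorem}\label{th:seg}
Let $1\le\alpha<2$, and let $v$ be a measurable function with $V(R_t)\le v(t)$ on $(0,1)$. Then
\begin{align}
H(P)-H(Q)\le\sqrt{2\,\bar v\,K_\alpha(P\|Q)},\qquad \bar v=\int_0^1v(t)w_\alpha(t)\,\rd t .
\end{align}
\end{theorem}
\begin{proof}
We may assume $K_\alpha(P\|Q)<\infty$, so that $P\ll Q$. We first show that
\begin{align}\label{eq:rep}
2K_\alpha(P\|Q)=\int_0^1I(t)w_\alpha(t)\,\rd t .
\end{align}
We have $K_\alpha=\E_Q[f_\alpha(p/q)]$, where $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(r)=r^{\alpha-2}$. The right side of \eqref{eq:rep} is $\E_Q[F(p/q)]$, where
\[
F(r)=\int_0^1\frac{(r-1)^2w_\alpha(t)}{1-t+tr}\,\rd t,\qquad
F''(r)=\int_0^1\frac{2w_\alpha(t)}{(1-t+tr)^3}\,\rd t=2r^{\alpha-2}.
\]
The last integral is evaluated by substituting $u=tr/(1-t+tr)$. Since $F(1)=F'(1)=0$, we get $F=2f_\alpha$ for $r>0$, and at $r=0$ by monotone convergence. This proves \eqref{eq:rep}.

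Choose $t_0$ with $w_\alpha(t_0)=1$. Both $g$ and $w_\alpha$ are nonincreasing, so $(g(t)-g(t_0))(w_\alpha(t)-1)\ge0$. Integrating this inequality and using Lemma~\ref{lm:slope},
\[
H(P)-H(Q)=\int g\le\int gw_\alpha\le\int\sqrt{vI}\,w_\alpha\le\Big(\int vw_\alpha\Big)^{1/2}\Big(\int Iw_\alpha\Big)^{1/2}.\qedhere
\]
\end{proof}

As $\alpha\uparrow2$ the weight concentrates at $t=0$. The corresponding bound is \cite[Theorem 3]{Xu}, a direct application of Cauchy--Schwarz:
\begin{align}\label{eq:chi}
H(P)-H(Q)\le\E_P[\ell_Q]-\E_Q[\ell_Q]\le\sqrt{V(Q)\chi^2(P\|Q)}.
\end{align}
Theorem~\ref{th:seg} remains useful when $V_*=\infty$. For the quadratic loss, it bounds $\Var_P[Z]-\Var_Q[Z]$ through $D(P\|Q)$ whenever $P$ and $Q$ have finite fourth moments.

\subsection{The optimal constant}\label{sec:main}
\subsubsection{General results}
Let $C_\alpha\in[0,\infty]$ be the smallest constant such that
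\begin{align}\label{eq:C}
H(P)-H(Q)\le\sqrt{2C_\alpha K_\alpha(P\|Q)}\qquad\text{for all }P,Q\in\cP,
\end{align}
and let $\theta(P,Q)=\arccos\int\sqrt{pq}\,\rd\mu$ be the angular distance.

\begin{theorem}\label{th:main}
For every loss and family satisfying {\rm(A1)--(A3)},
\begin{align}
C_\alpha=V_*\qquad\text{for all }\alpha\in[\tfrac12,2].
\end{align}
Moreover,
\begin{align}\label{eq:angle}
|H(P)-H(Q)|\le2\sqrt{V_*}\,\theta(P,Q),
\end{align}
and $2\sqrt{V_*}$ is the smallest such Lipschitz constant. For each $\alpha\in(0,\frac12)\cup(2,\infty)$, some loss on a two-point space has $C_\alpha>V_*$.
\end{theorem}

\noindent{\bf Remark.} It follows that $V_*$ does not depend on which optimal actions are selected. It also follows that a uniform bound in $\chi^2$ divergence implies one in KL divergence, with the same normalized constant.

\smallskip
Orders below $1$ require the following comparison, which is proved in the Appendix.

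\begin{lemma}\label{lm:comp}
Let $\frac12<\alpha<1$, let $P,Q$ be comparable with $r=\rd P/\rd Q$, and set $U=r^\alpha/\E_Q[r^\alpha]$. Then
\begin{align}
2\alpha^2K_{3\alpha-1}(P\|Q)\le\Var_Q[U].
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: $C_\alpha\ge V_*$ for all $\alpha>0$.}
Fix $R\in\cP$ and a bounded function $s$ with $\E_R[s]=0$ and $\E_R[s^2]=1$. For small $\varepsilon>0$, the distribution $R^\varepsilon=(1-\varepsilon s)R$ belongs to $\cP$. Using the action $a_R$ under $R^\varepsilon$ gives
\begin{align}\label{eq:local}
H(R)-H(R^\varepsilon)\ge\varepsilon\,\E_R[s\ell_R].
\end{align}
By Taylor expansion, both $K_\alpha(R\|R^\varepsilon)$ and $K_\alpha(R^\varepsilon\|R)$ equal $\varepsilon^2/2+O(\varepsilon^3)$. Hence $\sqrt{C_\alpha}\ge\E_R[s\ell_R]$.

Suppose $V(R)>0$. Let $L_n$ be $\ell_R$ clipped to $[-n,n]$, and let $s$ be $L_n$ standardized. Both $L_n$ and $\ell_R-L_n$ are nondecreasing functions of $\ell_R$, so their covariance is nonnegative. Thus $\E_R[s\ell_R]\ge\sqrt{\Var_R[L_n]}$, which tends to $\sqrt{V(R)}$, finite or not.

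For the upper bounds we may now assume $V_*<\infty$. The orders $1\le\alpha\le2$ are covered by Theorem~\ref{th:seg} and \eqref{eq:chi}.

\smallskip
\emph{Step 2: a path for $\frac12\le\alpha<1$.}
It suffices to treat comparable pairs. Indeed, $R_{1-\varepsilon}$ and $R_\varepsilon$ are comparable. As $\varepsilon\downarrow0$, their entropies converge to $H(P)$ and $H(Q)$ by (A3), and their divergence and angle converge to those of $P,Q$ by dominated convergence.

For comparable $P,Q$, let $r=\rd P/\rd Q$ and define
\begin{align}
\frac{\rd S_t}{\rd Q}=\frac{(1-t+tr^\alpha)^{1/\alpha}}{\E_Q[(1-t+tr^\alpha)^{1/\alpha}]},\qquad s_t=\partial_t\log\frac{\rd S_t}{\rd Q}.
\end{align}
Then $S_0=Q$, $S_1=P$, and $S_t\in\cP$. The densities are bounded away from zero, and their first two derivatives in $t$ are bounded. Consequently
$\chi^2(S_u\|S_t)=(u-t)^2\E_{S_t}[s_t^2]+O(|u-t|^3)$ uniformly. By \eqref{eq:chi}, the function $t\mapsto H(S_t)$ is Lipschitz, and almost everywhere
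\begin{align}\label{eq:speed}
\Big|\frac{\rd}{\rd t}H(S_t)\Big|\le\sqrt{V_*\,\E_{S_t}[s_t^2]}.
\end{align}

\emph{Step 3: $\alpha=\frac12$.}
The unit vector $\sqrt{\rd S_t/\rd Q}$ in $L^2(Q)$ traverses the great-circle arc from $1$ to $\sqrt r$. The arc has length $\theta=\theta(P,Q)$, and the speed is $\frac12\E_{S_t}[s_t^2]^{1/2}$. Integrating \eqref{eq:speed} gives \eqref{eq:angle}. Since
\begin{align}\label{eq:thetaD}
\theta^2\le-2\log\cos\theta=D_{1/2}(P\|Q)=\tfrac12K_{1/2}(P\|Q),
\end{align}
any Lipschitz constant $L$ with respect to $\theta$ satisfies $C_{1/2}\le L^2/4$. Together with Step 1, this proves $C_{1/2}=V_*$ and the optimality of \eqref{eq:angle}.

\smallskip
\emph{Step 4: if $\frac12<\alpha<1$ and $C_{3\alpha-1}\le V_*$, then $C_\alpha\le V_*$.}
For $0\le t<1$ put
\[
U_t=\frac{(\rd P/\rd S_t)^\alpha}{\E_{S_t}[(\rd P/\rd S_t)^\alpha]},\qquad
\tau_t^2=\Var_{S_t}[U_t],\qquad \xi_t=\frac{r^\alpha-1}{1-t+tr^\alpha}.
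\]
We have $s_t=(\xi_t-\E_{S_t}[\xi_t])/\alpha$, and $U_t$ is a positive multiple of
\[
\frac{r^\alpha}{1-t+tr^\alpha}=1+(1-t)\xi_t .
\]
As $\E_{S_t}[U_t]=1$, it follows that $s_t=c_t(U_t-1)$ for a number $c_t>0$. Differentiating $k(t)=K_\alpha(P\|S_t)$ under the integral gives
\begin{align}\label{eq:k}
-k'(t)=\frac1\alpha\E_{S_t}[U_ts_t]=\frac{c_t\tau_t^2}{\alpha}.
\end{align}
Let $\delta(t)=(H(P)-H(S_t))_+$, a Lipschitz function. By \eqref{eq:speed}, $|\delta'(t)|\le c_t\tau_t\sqrt{V_*}$ almost everywhere. The hypothesis and Lemma~\ref{lm:comp}, both applied to the pair $(P,S_t)$, give
\[
\delta(t)\le\sqrt{2V_*K_{3\alpha-1}(P\|S_t)}\le\tau_t\sqrt{V_*}/\alpha .
\]
Multiplying these two estimates and using \eqref{eq:k}, we obtain $-\delta\delta'\le-V_*k'$ almost everywhere. Since $\delta(1)=k(1)=0$, integration yields $\delta(0)^2\le2V_*k(0)$, as required.

The map $\alpha\mapsto3\alpha-1$ triples the distance from $\frac12$ and sends $(\frac12,1)$ into $(\frac12,2)$. Every $\alpha\in(\frac12,1)$ therefore reaches $[1,2)$ after finitely many iterations, and induction gives $C_\alpha\le V_*$. The last assertion of the theorem is proved by the two examples below.
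\end{proof}

\subsubsection{Example: orders below $1/2$}\label{sec:arcsin}
Let $\sZ=\{0,1\}$, $\sA=[0,1]$, and $G(a)=2\arcsin\sqrt{\min(a,1-a)}$, a concave function. Define the \emph{arcsine loss} by
\[
\ell(z,a)=G(a)+G'(a)(z-a),\qquad 0<a<1,
\]
with $G'(\frac12)$ taken to be $0$. For $a\in\{0,1\}$, let $\ell(a,a)=0$ and $\ell(1-a,a)=\infty$. Then $H({\rm Bern}(a))=G(a)$. Since $a(1-a)G'(a)^2=1$ for $a\notin\{0,\frac12,1\}$, we have $V_*=1$.

Take $P={\rm Bern}(\varepsilon)$ and $Q={\rm Bern}(0)$. As $\varepsilon\downarrow0$,
\begin{align}\label{eq:arcsin}
(H(P)-H(Q))^2\sim4\varepsilon,\qquad D(Q\|P)\sim\varepsilon,\qquad K_\alpha(P\|Q)\sim\frac{\varepsilon}{1-\alpha}\quad(\alpha<1).
\end{align}
Thus $C_\alpha\ge2(1-\alpha)>V_*$ for $\alpha<\frac12$.

\subsubsection{Example: orders above $2$}\label{sec:linear}
Here the obstruction already occurs for Pinsker-type inequalities; compare \cite{Gil}. Let $\sZ=\{-1,1\}$, with a single action of loss $z$, so that $V_*=1$. Let $Q$ and $P$ have means $c\varepsilon$ and $(c+1)\varepsilon$. Up to $O(\varepsilon^6)$, the second, third and fourth moments of $\rd P/\rd Q-1$ under $Q$ are $\varepsilon^2+c^2\varepsilon^4$, $-2c\varepsilon^4$ and $\varepsilon^4$. Hence
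\[
2K_\alpha(P\|Q)=\varepsilon^2+\Big(c^2-\frac{2c(\alpha-2)}3+\frac{(\alpha-2)(\alpha-3)}{12}\Big)\varepsilon^4+O(\varepsilon^5).
\]
For $c=(\alpha-2)/3$ the coefficient of $\varepsilon^4$ is $-(\alpha-2)(\alpha+1)/36$. Since $H(P)-H(Q)=\varepsilon$, we get $C_\alpha>V_*$ for $\alpha>2$.

\subsection{Bounds in the opposite direction}\label{sec:rev}
The KL divergence is asymmetric, so a decrease in entropy needs its own bound.

\begin{theorem}\label{th:rev}
Write $D=D(P\|Q)$. For all $P,Q\in\cP$,
\begin{align}\label{eq:rev}
H(Q)-H(P)\le2\sqrt{V_*D}.
\end{align}
For each loss, the optimal coefficient of $\sqrt D$ lies between $\sqrt{2V_*}$ and $2\sqrt{V_*}$, and both extremes occur. If, for some $\eta>0$,
\begin{align}\label{eq:mix}
\E_{R'}[\ell_R]-H(R')\le D(R'\|R)/\eta\qquad\text{for all }R,R'\in\cP,
\end{align}
then the following bound holds, and its leading coefficient is optimal:
\begin{align}\label{eq:revmix}
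H(Q)-H(P)\le\sqrt{2V_*D}+\frac{D}{2\eta}.
\end{align}
\end{theorem}
Condition \eqref{eq:mix} compares the curvature of $H$ with that of Shannon entropy, as in the theory of mixable losses \cite{ERW}.

\begin{proof}
Inequality \eqref{eq:rev} follows from \eqref{eq:angle}, \eqref{eq:thetaD} and $D_{1/2}\le D$. Taking $Q=R$ and $P=R^\varepsilon$ in \eqref{eq:local} shows that the coefficient of $\sqrt D$ is at least $\sqrt{2V_*}$, even if a term $O(D)$ is allowed. The lower extreme is attained in Section~\ref{sec:linear}, by Pinsker's inequality. The upper extreme is attained by the arcsine loss, by \eqref{eq:arcsin}.

Assume \eqref{eq:mix}, and let $0<t<u<1$. Apply it to $R_t$ and $R_u$ in both orders and add. By the equality in \eqref{eq:super},
\[
\eta(u-t)(g(t)-g(u))\le D(R_u\|R_t)+D(R_t\|R_u)=(u-t)\int_t^uI(s)\,\rd s .
\]
Taking $u=1-t$ and using Fubini's theorem,
\[
\int_0^1(1-2t)g(t)\,\rd t=\int_0^{1/2}(1-2t)\big(g(t)-g(1-t)\big)\rd t\le\frac1\eta\int_0^1s(1-s)I(s)\,\rd s .
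\]
The function $(1-s)I(s)=\int(p-q)^2/(q+\frac{s}{1-s}p)\,\rd\mu$ is nonincreasing, and its integral is $D$ by \eqref{eq:rep}. So $\int_0^1s(1-s)I(s)\,\rd s\le D/2$. Finally,
\[
H(Q)-H(P)=-\int_0^1g(t)w_1(t)\,\rd t+\int_0^1(1-2t)g(t)\,\rd t,
\]
and $\int|g|w_1\le\sqrt{2V_*D}$ as in the proof of Theorem~\ref{th:seg}.
\end{proof}

\subsection{Comparison with existing bounds}
A subgaussian parameter is at least the variance, so $V_*\le\sup_Q\sigma_Q^2$. Theorem~\ref{th:main} therefore implies the uniform form of \eqref{eq:Xu}, and the gain can be infinite. For the log loss and $Q={\rm Bern}(q)$, evaluating the moment generating function at $2$ gives $\sigma_Q^2\ge\frac12\log\frac1q-H(Q)$. This is unbounded, whereas $V_*<1$.

For the opposite direction, \cite[Theorem 2]{Xu} needs a tail condition on $\ell_P$ under the other distribution $Q$. The bound \eqref{eq:rev} evaluates each action only under the distribution for which it is optimal.

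Our optimality statements concern constants that are uniform over $\cP$. At a particular $Q$, the parameter $\sigma_Q^2$ can be smaller than $V_*$. For the unconditional Shannon entropy, the exact nonlinear KL bound of \cite{RW} is finer than ours.

\section{Application to frequentist learning}\label{sec:freq}
Let $\sZ$ be finite, let $\cP$ contain all distributions, and let $\widehat P_n$ be the empirical distribution of $n$ independent samples from $P$. For losses in $[0,1]$, the expected excess risk of empirical risk minimization is at most $\sqrt{|\sZ|/n}$ \cite{Xu}. For the log loss it can be infinite. Add-one smoothing restores the rate for every loss with finite $V_*$.

\begin{corollary}
Suppose $0<V_*<\infty$, and let $\widetilde P(z)=(n\widehat P_n(z)+1)/(n+|\sZ|)$. For $\varepsilon>0$,
\begin{align}
\E\big[\E_P[\ell_{\widetilde P}]\big]-H(P)&\le3\sqrt{\frac{V_*(|\sZ|-1)}{n+1}},\\
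\PP\big[H(\widehat P_n)\ge H(P)+\varepsilon\big]&\le e^{-n\varepsilon^2/(2V_*)}.
\end{align}
\end{corollary}
\begin{proof}
Split the excess risk at $H(\widetilde P)$. By \eqref{eq:chi}, \eqref{eq:rev} and $D\le\chi^2$, it is at most $3(V_*\chi^2(P\|\widetilde P))^{1/2}$. A binomial count $N$ with parameters $n,p$ satisfies $\E[p/(N+1)]\le1/(n+1)$. Hence $\E[\chi^2(P\|\widetilde P)]\le(|\sZ|-1)/(n+1)$, and Jensen's inequality gives the first claim.

For the second claim we use Csisz\'ar's conditioning argument \cite{Csi}. Let $E$ be the event in question, assumed to have positive probability. Given $E$, each sample has law $\bar P=\E[\widehat P_n|E]$, and $H(\bar P)\ge H(P)+\varepsilon$ by concavity. Superadditivity of KL divergence from a product measure and Theorem~\ref{th:main} give $-\log\PP[E]\ge nD(\bar P\|P)\ge n\varepsilon^2/(2V_*)$.
\end{proof}

\section{Application to Bayesian learning}
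Let the training data $Z^n$ and a test pair $(X,Y)$ be conditionally independent given a random parameter $W$. Consider a loss for predicting $Y$. Assume that the conditional laws below lie in $\cP$ and that their entropies are measurable. The minimum excess risk \cite{XR} is
\[
{\rm MER}=\E\big[H(P_{Y|X,Z^n})-H(P_{Y|X,W})\big].
\]

\begin{corollary}
If $V_*<\infty$, then ${\rm MER}\le2\sqrt{V_*\,I(W;Y|X,Z^n)}$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:rev} conditionally, then use Jensen's inequality and the identity
\[
\E[D(P_{Y|X,W}\|P_{Y|X,Z^n})]=I(W;Y|X,Z^n).\qedhere
\]
\end{proof}
The information bounds for general losses in \cite{XR,OAL} rest on exponential moment conditions. The constant here depends only on the loss and on $\cP$.

\section{Application to inference with distribution shift}\label{sec:shift}
We use the following form of the minimax theorem \cite{Fan}. If $M$ is compact and convex, $N$ is convex, and $F:M\times N\to\R$ is continuous and convex in its first argument and concave in its second, then $\min_M\sup_NF=\sup_N\min_MF$.

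\subsection{Bounds on conditional entropy difference}
Let $H$, $V$ and $\cP$ refer to a loss on an outcome space $\sY$. For a finite set $\sX$ and a joint law $P$ whose conditionals $P_x=P_{Y|X=x}$ lie in $\cP$, write $H_P(Y|X)=\sum_xP_X(x)H(P_x)$.

\begin{theorem}\label{th:cond}
Suppose $V_*<\infty$, and define
\begin{align}
V_{\rm c}=\min_{c\in\R}\,\sup_{R\in\cP}\,\E_R\big[(\ell_R-c)^2\big].
\end{align}
Then $V_*\le V_{\rm c}\le(1+\pi^2/4)V_*$. For $\alpha\in[\frac12,2]$ and all joint laws $P,Q$ as above,
\begin{align}
H_P(Y|X)-H_Q(Y|X)&\le\sqrt{2V_{\rm c}K_\alpha(P\|Q)},\\
|H_P(Y|X)-H_Q(Y|X)|&\le2\sqrt{V_{\rm c}}\,\theta(P,Q).
\end{align}
In each inequality, $V_{\rm c}$ is the smallest constant valid for all finite $\sX$.
\end{theorem}
\begin{proof}
Taking the decision rules $\sX\to\sA$ as actions gives a problem on $\sX\times\sY$ that inherits (A1)--(A3). Its varentropy at $P$ is
\[
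\min_c\sum_xP_X(x)\,\E_{P_x}[(\ell_{P_x}-c)^2].
\]
By Theorem~\ref{th:main}, the optimal constant is the supremum of this quantity over all finitely supported mixing measures on $\cP$.

By \eqref{eq:angle}, the interval $[\inf H,\sup H]$ has length at most $\pi\sqrt{V_*}$. Since $\E_R[(\ell_R-c)^2]=V(R)+(H(R)-c)^2$, we may restrict $c$ to this interval. The minimax theorem then shows that the supremum is $V_{\rm c}$. The same identity gives $V_{\rm c}\ge V_*$, and choosing $c$ to be the midpoint gives the upper estimate.
\end{proof}

\begin{corollary}
For the conditional Shannon entropy with $|\sY|=d\ge2$, the optimal constant $V_{\rm c}$ equals
\begin{align}
V_d=\min_{c\in\R}\max_{0\le s\le1}\Big\{(1-s)\big(c+\log(1-s)\big)^2+s\Big(c+\log\frac{s}{d-1}\Big)^2\Big\}.
\end{align}
With $D=D(P\|Q)$,
\begin{align}
-\sqrt{2V_dD}-\frac D2\le H_P(Y|X)-H_Q(Y|X)\le\sqrt{2V_dD}.
\end{align}
\end{corollary}
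\begin{proof}
For fixed $c$ we maximize $\sum_y\phi(R(y))$, where $\phi(x)=x(c+\log x)^2$. As $\phi''(x)=2(c+1+\log x)/x$, the function $\phi$ is strictly concave below $x_0=e^{-c-1}$ and strictly convex above it. At a maximizer, at most one probability exceeds $x_0$, since two such probabilities could be spread apart. Those not exceeding $x_0$ are equal, by strict concavity. Thus $d-1$ probabilities coincide, which gives the formula. The chain rule for KL divergence gives \eqref{eq:mix} with $\eta=1$, so the lower bound follows from \eqref{eq:revmix}.
\end{proof}

Numerically $V_2\approx0.439$, so the optimal angular constant for a bit is about $1.33$. The constant $2\arccosh\sqrt d$ of \cite[Theorem 1]{TT}, which also allows quantum side information, is about $1.76$ for $d=2$.

In total variation, conditioning does not change the optimal continuity bound \cite{AS}. In KL divergence it does. Put $L=\log(d-1)$, and give $Y$ the law $(1-s,\frac{s}{d-1},\dots,\frac{s}{d-1})$, where $X$ selects $s=1$ with probability $\frac13$ and $s=\frac14$ with probability $\frac23$. The indicator $B$ of the last $d-1$ symbols is a fair bit, and $-\log P(Y|X)=LB-\log P(B|X)$. Expanding the variance gives
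\[
V_d\ge\frac{L^2}4+\frac{2L}3\Big(\frac14\log4-\frac34\log\frac43\Big)\ge\frac{L^2}4+0.087L .
\]
For large $d$ this exceeds the unconditional constant, which is below $L^2/4+1$.

\subsection{Excess risk bounds via entropy difference}
Theorem~\ref{th:main} implies that the moment bound behind \eqref{eq:Xu} can always be met with $V_*$ in place of $\sigma_Q^2$, provided the action may depend on the exponent. Let $\mathcal L$ be the convex hull of those functions $\ell(\cdot,a)$ that are finite everywhere. Its members are the mean losses of randomized actions.

\begin{corollary}
Let $\sZ$ be finite, let $\cP$ contain all distributions, and let $Q$ have full support. If $0<V_*<\infty$, then for all $\lambda,\varepsilon>0$,
\begin{align}
\inf_{f\in\mathcal L}\log\E_Q\big[e^{\lambda(f-H(Q))}\big]&\le\frac{\lambda^2V_*}2,\\
\inf_{f\in\mathcal L}\ \sup_{D(P\|Q)\le\varepsilon}\big(\E_P[f]-H(P)\big)&\le(2+\sqrt2)\sqrt{V_*\varepsilon}.
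\end{align}
\end{corollary}
\begin{proof}
We have $\inf_{f\in\mathcal L}\E_P[f]=H(P)$ when $P$ has full support. Both sides are continuous on segments, so this holds for all $P$. The Gibbs variational formula and the minimax theorem show that the first infimum equals
\[
\max_P\{\lambda(H(P)-H(Q))-D(P\|Q)\},
\]
which is at most $\lambda^2V_*/2$ by Theorem~\ref{th:main}. Now take $\lambda=\sqrt{2\varepsilon/V_*}$. By the Gibbs formula again, a nearly optimal $f$ satisfies $\E_P[f]\le H(Q)+\sqrt{2V_*\varepsilon}$ on the whole KL ball, up to an arbitrarily small error. Adding \eqref{eq:rev} proves the second claim.
\end{proof}

The action $a_Q$ has no such guarantee. For the arcsine loss, take $Q={\rm Bern}(q)$ and $P={\rm Bern}(q^{1/3})$ with $q\downarrow0$. Then $D(P\|Q)\to0$, while $\E_P[\ell_Q]\sim q^{-1/6}$.

\section{Extensions and open problems}\label{sec:ext}
Quantum entropies are among the extensions proposed in \cite{Xu}. Let $H$ be a continuous concave function on the density matrices of a finite-dimensional system, continuously differentiable at positive definite states. Let $G_\rho$ be its gradient, normalized by $\tr\rho G_\rho=0$. In an eigenbasis of $\rho$, with eigenvalues $\lambda_i$, define the logarithmic means and the Kubo--Mori variance by
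\[
\Lambda_{ij}=\int_0^1\lambda_i^s\lambda_j^{1-s}\,\rd s,\qquad V_{\rm KM}(\rho)=\sum_{i,j}\Lambda_{ij}|(G_\rho)_{ij}|^2 .
\]

\begin{theorem}
Write $D=\tr\rho(\log\rho-\log\sigma)$. The smallest $C$ such that $H(\rho)-H(\sigma)\le\sqrt{2CD}$ for all states is $\sup_{\rho>0}V_{\rm KM}(\rho)$. For the quantum conditional entropy with $\dim A=d$,
\begin{align}\label{eq:quantum}
-\arccosh(d)\sqrt{2D}-\frac D2\le H(A|B)_\rho-H(A|B)_\sigma\le\arccosh(d)\sqrt{2D}.
\end{align}
Among coefficients independent of $B$, $\arccosh d$ is optimal up to a factor tending to $1$ as $d\to\infty$.
\end{theorem}
\begin{proof}
Mixing both states with the maximally mixed state does not increase $D$, so by continuity we may assume $\rho,\sigma>0$. Put $\Delta=\rho-\sigma$, $\rho_t=\sigma+t\Delta$ and $g(t)=\tr\Delta G_{\rho_t}$. In an eigenbasis of $\rho_t$,
\[
I(t):=\frac{\rd^2}{\rd t^2}\tr\rho_t\log\rho_t=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\Lambda_{ij}}=\int_0^\infty\tr\big[(\Delta(\rho_t+s)^{-1})^2\big]\rd s .
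\]
Taylor's formula gives $D=\int_0^1(1-t)I(t)\,\rd t$, and Cauchy--Schwarz gives $g(t)^2\le V_{\rm KM}(\rho_t)I(t)$. Since $g$ is nonincreasing, the proof of Theorem~\ref{th:seg} applies.

For the converse, perturb a state $\rho>0$ by $\varepsilon$ times the traceless Hermitian matrix with entries $\Lambda_{ij}(G_\rho)_{ij}$. The entropy increases by $\varepsilon V_{\rm KM}(\rho)+o(\varepsilon)$, and the divergence is $\varepsilon^2V_{\rm KM}(\rho)/2+o(\varepsilon^2)$.

For the conditional entropy, $G_\rho=\log\rho_B-\log\rho_{AB}-H(A|B)_\rho$. Tan and Tan \cite[Corollary 1]{TT} prove that $\tr\rho G_\rho^2\le\arccosh^2d$ for all $\rho>0$. Since $\Lambda_{ij}\le(\lambda_i+\lambda_j)/2$, we have $V_{\rm KM}(\rho)\le\tr\rho G_\rho^2$. This proves the upper bound in \eqref{eq:quantum}.

For the lower bound, convexity of $\tr\rho_B\log\rho_B$ gives $g'\ge-I$. Also, $(1-t)I(t)$ is the resolvent integral above with $\rho_t$ replaced by $\sigma+\frac{t}{1-t}\rho$, and is therefore nonincreasing. The proof of \eqref{eq:revmix} now applies with $\eta=1$.

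Finally, states that are diagonal in a maximally entangled basis of $\mathbb C^d\otimes\mathbb C^d$ reproduce the Shannon entropy on $d^2$ symbols, up to an additive constant. The optimal coefficient is thus at least $\frac12\log(d^2-1)$, which is asymptotic to $\arccosh d$.
\end{proof}

Converting the angular bound of \cite{TT} to relative entropy through $\theta^2\le D$ gives $2\arccosh(d)\sqrt D$. The leading coefficient in \eqref{eq:quantum} is smaller by a factor of $\sqrt2$.

Two questions remain open here.
\begin{itemize}
\item Theorem~\ref{th:rev} locates the optimal coefficient for a decrease in entropy within a factor of $\sqrt2$. We do not have a formula for it for a general loss.
\item We have not evaluated $\sup V_{\rm KM}$ for the quantum conditional entropy in a fixed dimension.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lm:comp}}
Put $\beta=3\alpha-1$, $a=1/\alpha$ and $b=3-a=a\beta$, so that $a,b\in(1,2)$. Both sides of the lemma are continuous in $\alpha$, so we may exclude $\alpha=\frac23$ and assume $a\ne b$. For $y>0$,
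\begin{align}\label{eq:point}
(y-1)^2\ge\frac{2}{b-a}\Big(\frac{y^b-1}{b}-\frac{y^a-1}{a}\Big).
\end{align}
To see this, note that both sides vanish at $y=1$. The derivative of the right side is $2\sqrt y\,\sinh(\kappa\log y)/\kappa$ with $\kappa=|b-a|/2<\frac12$, and the derivative of the left side is the same expression with $\kappa=\frac12$. This expression has the sign of $y-1$, and its magnitude increases with $\kappa$.

Let $A=\log\|U\|_{L^a(Q)}$ and $B=\log\|U\|_{L^b(Q)}$. Both are nonnegative because $\E_Q[U]=1$. Taking expectations in \eqref{eq:point},
\begin{align}\label{eq:var}
\Var_Q[U]\ge\frac2{b-a}\Big(\int_0^Be^{bx}\,\rd x-\int_0^Ae^{ax}\,\rd x\Big).
\end{align}
Since $r=U^a/\E_Q[U^a]$, we have $\E_Q[r^\beta]=e^{b(B-A)}$. We also have $\beta(\beta-1)=\alpha^2b(b-a)$.

If $b>a$, then $\beta>1$ and $B\ge A$. The bracket in \eqref{eq:var} is at least $\int_A^Be^{bx}\,\rd x\ge(e^{b(B-A)}-1)/b$. Hence
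\[
\Var_Q[U]\ge\frac{2(\E_Q[r^\beta]-1)}{b(b-a)}=2\alpha^2K_\beta(P\|Q).
\]
If $b<a$, then $\beta<1$ and $A\ge B$. The negative of the bracket is at least $\int_B^Ae^{ax}\,\rd x\ge A-B$. Hence
\[
\Var_Q[U]\ge\frac{2(A-B)}{a-b}=\frac{2\log\E_Q[r^\beta]}{b(b-a)}=2\alpha^2K_\beta(P\|Q).
\]
This proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{AS} M. A. Alhejji and G. Smith, ``A tight uniform continuity bound for equivocation,'' \emph{Proc. IEEE ISIT}, 2020.
\bibitem{BCKLZ} M. Berta, P. Costa Rico, G. Kossmann, L. Lami, and J. A. Zeiss, ``Sharp continuity of quantum conditional entropy,'' arXiv:2607.24687.
\bibitem{Csi} I. Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol. 12, 1984.
\bibitem{ERW} T. van Erven, M. D. Reid, and R. C. Williamson, ``Mixability is Bayes risk curvature relative to log loss,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
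\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 39, 1953.
\bibitem{Gil} G. L. Gilardoni, ``On Pinsker's and Vajda's type inequalities for Csisz\'ar's $f$-divergences,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{GD} P. D. Gr\"unwald and A. P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, vol. 32, 2004.
\bibitem{LKAT} M. L. Liu, F. Kanitschar, A. Arqand, and E. Y.-Z. Tan, ``Lipschitz continuity of quantum-classical conditional entropies with respect to angular distance and related properties,'' \emph{Phys. Rev. A}, vol. 107, 2023.
\bibitem{MTBMS} J. Melbourne, S. Talukdar, S. Bhaban, M. Madiman, and M. V. Salapaka, ``The differential entropy of mixtures: New bounds and applications,'' arXiv:1805.11257.
\bibitem{NS} T. Nishiyama and I. Sason, ``On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications,'' \emph{Entropy}, vol. 22, 2020.
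\bibitem{OAL} A. Omanwar, F. Alajaji, and T. Linder, ``Bounds on the excess minimum risk via generalized information divergence measures,'' arXiv:2505.24117.
\bibitem{RW} D. Reeb and M. M. Wolf, ``Tight bound on relative entropy by entropy difference,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015; arXiv:1304.0036.
\bibitem{TT} M. S. Tan and E. Y.-Z. Tan, ``Fully quantum fidelity-based entropic continuity bounds,'' arXiv:2610.25299.
\bibitem{Xu} A. Xu, ``Continuity of generalized entropy and statistical learning,'' arXiv:2012.15829.
\bibitem{XR} A. Xu and M. Raginsky, ``Minimum excess risk in Bayesian learning,'' arXiv:2012.14868.
\end{thebibliography}

\end{document}
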